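# Gap-Adaptive Adversarial Multi-dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Borda regret in adversarial multi-dueling bandits with $K$ arms and $T$ rounds, for which Gajane (2024) proved the bound $O((K\log K)^{1/3}T^{2/3})$. We replace this worst-case guarantee by one that adapts to the preference sequence. Let $\Delta_i$ be the average Borda gap of arm $i$ in hindsight, and let $\rho=(\frac1K\sum_i\sqrt{\Delta_i})^2$. Our algorithm MiDAS (Multi Dueling with Adaptive Scale) knows neither $T$ nor the gaps. On every oblivious sequence, its expected regret is $O(\sqrt{KT}+(K\rho)^{1/3}T^{2/3})$. We prove a matching lower bound for each gap vector with entries at most $1/4$ whose winner is separated at the scale of the regret. A second algorithm keeps the adversarial guarantee and, on stationary preferences, has regret $O(\sum_{i\ne i^*}(\Delta_i+\rho)\Delta_i^{-2}\log T)+o(1)$. This is optimal up to a universal constant on every preference matrix with entries in $[1/4,3/4]$ and a unique Borda winner.

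## 1. Introduction

A multi-armed bandit learner repeatedly picks an arm and sees a numerical reward. When the feedback comes from people, comparisons are often easier to collect than numbers. Dueling bandits model comparisons of two arms. Multi-dueling bandits let the learner present $m\ge2$ arms and observe which one wins.

Gajane (2024) formulated the multi-dueling problem for preferences that change arbitrarily over time, with the Borda winner as the benchmark. The algorithm of that work, MiDEX, has expected regret $O((K\log K)^{1/3}T^{2/3})$, and $\Omega(K^{1/3}T^{2/3})$ is unavoidable in the worst case. The exponent $2/3$ arises because separating two good arms can require comparing them with poor arms.

The price of those comparisons depends on how poor the poor arms are, which the worst-case bound ignores. Exploiting this against an adversary is difficult, since an arm may look poor for a long time and then recover. We show that the learner can nevertheless pay only the price determined by the final gaps.

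### Our Contributions

- We prove that MiDAS has expected regret $O(\sqrt{KT}+(K\rho)^{1/3}T^{2/3})$ in the setting of Gajane (2024), with no further assumption (Theorem 1). The regret is always $O(K^{1/3}T^{2/3})$, and the bound is polynomially smaller when $\rho$ is.
- We combine this guarantee with a logarithmic bound for stationary preferences, whose coefficient is of order $H=\sum_{i\ne i^*}(\Delta_i+\rho)/\Delta_i^2$ (Theorem 2). The previous best-of-both-worlds coefficient was $K\sum_{i\ne i^*}\Delta_i^{-2}$. When all suboptimal gaps equal $\delta$, the improvement is from $K^2/\delta^2$ to $K/\delta$.
- We prove matching lower bounds for individual gap vectors in the adversarial case (Theorem 3) and for individual matrices in the stationary case (Theorem 4).

## 2. Related Work

Saha et al. (2021) introduced adversarial dueling bandits with Borda regret. They obtained the worst-case rates above for $m=2$, and the rate $\tilde O(K/\Delta^2)$ when one arm keeps an average lead of $\Delta$ at all times. Gajane (2024) extended the worst-case rates to all $m$ under the choice model of Saha and Gopalan (2018). From these three works we take the replication of two arms, the importance-weighted score estimate, the reduction to duels, and the two-block shape of the hard instance.

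The closest later work is by Akash et al. (2026). Their algorithm has adversarial regret $O(K\sqrt{T\log KT}+(K\log K)^{1/3}T^{2/3})$ and stochastic regret
$$O\Big(K^2\log KT+K\log^2T+\sum_{i\ne i^*}K\Delta_i^{-2}\log KT\Big).$$
Tsuchiya and Ito (2024) give best-of-both-worlds bounds in terms of the smallest gap for several other problems with minimax rate $T^{2/3}$.

For stationary preferences, $\sum_{i\ne i^*}\Delta_i^{-2}$ governs the number of samples needed to find the Borda winner (Jamieson et al., 2015). For regret, the theory of stochastic partial monitoring describes optimal constants implicitly, through an optimization problem (Komiyama et al., 2015). We are not aware of an earlier bound in terms of $\rho$ or $H$.

Our regularizer is built from two known functions. One is the $1/2$-Tsallis entropy (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). It is the usual way to remove a factor $\log K$, and we regard that removal as a by-product. The other is the inverse barrier, used for variance reduction by Borsos et al. (2018). The new step is to multiply powers of the two. Cancelling stability terms against the growth of a regularizer is an idea from comparator-adaptive learning; see Jacobsen and Cutkosky (2022). Guarantees that are stronger against the uniform mixture than against the best action appear in Even-Dar et al. (2008).

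Our second algorithm follows the test-and-switch approach of Bubeck and Slivkins (2012) and Auer and Chiang (2016), as does that of Akash et al. (2026). It begins with successive elimination (Even-Dar et al., 2006), and its monitoring probabilities have the form of Tsallis-INF weights.

## 3. Problem Setting

There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. In round $t\in[T]$, the learner chooses a multiset $\mathcal A_t$ of $m\ge 2$ arms and is told the winner. Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences.

### 3.1 Pairwise-subset Choice Model

Matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$ are fixed before play and hidden from the learner. Slot $i\in[m]$ wins round $t$ with probability
$$\sum_{j\in[m]\setminus\{i\}}\frac{2P_t(\mathcal A_t(i),\mathcal A_t(j))}{m(m-1)}.\tag{1}$$

### 3.2 Performance Measure: Regret

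**Definition 1 (Scores and regret).** The Borda score and the shifted Borda score are
$$b_t(i)=\frac1{K-1}\sum_{j\ne i}P_t(i,j),\qquad s_t(i)=\frac1K\sum_{j}P_t(i,j).$$
With $i^*$ a maximizer of $\sum_tb_t(i)$, the regret is
$$R_T=\sum_{t=1}^T\Big[b_t(i^*)-\frac1m\sum_{i\in\mathcal A_t}b_t(i)\Big].$$
The shifted regret $R^s_T$ is the same expression with $s_t$ in place of $b_t$.

**Definition 2 (Gaps).** Let $\Delta_i=\frac1T\sum_t(s_t(i^*)-s_t(i))$. For $d\in[0,1]^K$, let
$$\rho(d)=\Big(\frac1K\sum_j\sqrt{d_j}\Big)^2 .$$
We write $\rho=\rho(\Delta)$ and $\Lambda=\sqrt{KT}+(K\rho)^{1/3}T^{2/3}$.

The shifted scores average to $1/2$ over the arms, so $\rho\le\frac1K\sum_j\Delta_j\le1/2$.

**Definition 3 (Regret against a mixture).** Let $\mathcal Q$ be the set of strictly positive distributions on $[K]$. For $u\in\mathcal Q$, let
$$R^s_T(u)=\sum_{t=1}^T\Big[\langle u,s_t\rangle-\frac1m\sum_{i\in\mathcal A_t}s_t(i)\Big].$$

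Since $s_t=\frac{K-1}Kb_t+\frac1{2K}$, we have
$$\tfrac{K-1}{K}R_T=R_T^s=R_T^s(u)+T\langle u,\Delta\rangle\qquad\text{for all }u\in\mathcal Q.\tag{2}$$

## 4. Our Algorithms and Performance Guarantees

Both algorithms interact with the environment through one procedure. Let
$$\theta=\frac{2\lceil m/2\rceil\lfloor m/2\rfloor}{m(m-1)}\ge\frac12.$$

**Procedure Duel$(x,y)$.** Choose $k=\lceil m/2\rceil$ or $k=\lfloor m/2\rfloor$ by a fair coin. Play $k$ copies of $x$ and $m-k$ copies of $y$. If $x=y$, return $w=0$. Otherwise return $w=1/(2\theta)$ if $x$ wins and $w=-1/(2\theta)$ if $y$ wins.

For $q\in\mathcal Q$, define
$$V(q)=\frac1K\sum_j\frac1{q(j)},\qquad f(q)=3-\sum_j\sqrt{\frac{q(j)}K},\qquad\Psi(q)=f(q)^{3/2}\,V(q)^{1/2}.$$
By Cauchy–Schwarz, $2\le f\le3$. The factor $V$ measures the noise in the score estimates when opponents are drawn from $q$. Thus the regularization becomes stronger as the estimates become noisier.

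**Algorithm 1 (MiDAS).** Set $\hat L_0=0$ and $\beta_t=\sqrt{2t/3}$. For $t=1,2,\dots$:

1. Compute $q_t=\arg\min_{q\in\mathcal Q}\{\langle\hat L_{t-1},q\rangle+\beta_t\Psi(q)\}$.
2. Draw $x_t,y_t$ independently from $q_t$, and let $w_t=\mathrm{Duel}(x_t,y_t)$.
3. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$, where
$$\hat\ell_t(i)=\frac{\mathbf 1\{x_t=i\}}{Kq_t(i)q_t(y_t)}\cdot\frac{1-w_t}2 .$$

Step 1 is a strictly convex problem with a unique solution (Lemma 3).

**Theorem 1.** *For all $K,m\ge2$, all $T\ge1$ and every preference sequence, MiDAS satisfies*
$$\mathbb E[R^s_T(u)]\le\sqrt{72\,T\,V(u)}\qquad\text{for all }u\in\mathcal Q.\tag{3}$$
*Consequently,*
$$\mathbb E[R_T]\le\frac K{K-1}\Big(9\sqrt{KT}+8(K\rho)^{1/3}T^{2/3}\Big).$$

Since $\rho\le1/2$ and $R_T\le T$, the regret is always $O(K^{1/3}T^{2/3})$. For an example of a polynomial gain, let $T\gg K$ and let all suboptimal gaps be of order $(K/T)^{1/3}$. The minimax rate and the regret of uniform play are then both of order $K^{1/3}T^{2/3}$. Theorem 1 gives $O(K^{4/9}T^{5/9})$, however much the preferences fluctuate along the way.

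The second algorithm estimates scores with opponents chosen according to a vector $d\in(0,1]^K$ of gap estimates.

**Procedure ($i$-probe of an arm $x$).** Draw $y$ from the distribution
$$\pi(j)\ \propto\ \frac1{\sqrt{d_i}+\sqrt{\rho(d)}+\sqrt{d_j}},$$
and return $X=\mathrm{Duel}(x,y)/(K\pi(y))$.

**Algorithm 2 (Monitored MiDAS).** The inputs are $T\ge2$ and an integer budget $B\ge1$. Play stops after $T$ rounds, whichever phase is running.

*Phase 1 (identification).* Set $S=[K]$. Run the following stages $k=0,1,\dots$ until $|S|=1$. If this is unfinished after $B$ rounds, go to Phase 3.

1. Set $d_i=2^{-k}$ for all $i\in S$. The other coordinates keep their values.
2. For each $i\in S$, let $\hat s(i)$ be the average of a batch of $\lceil40\cdot4^k\log T\rceil$ $i$-probes of $i$.
3. Delete from $S$ every $i$ with $\max_{j\in S}\hat s(j)-\hat s(i)>2\cdot2^{-k}$.

*Phase 2 (monitoring).* Let $S=\{a\}$, and set $Z_i(B)=Bd_i$ for $i\ne a$. For clock values $n=B,B+1,\dots$:

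1. Set $p_i(n)=8n/Z_i(n)^2$ and $p(n)=\sum_{i\ne a}p_i(n)$. If $p(n)>1$ or $\sum_{r=B}^np(r)>B$, go to Phase 3.
2. Select at most one arm, choosing $i\neq a$ with probability $p_i(n)$. If none is selected, call Duel$(a,a)$.
3. If $i$ is selected, toss a fair coin. On heads, make an $i$-probe of $a$ and set $g_i(n)=2X/p_i(n)$. On tails, make an $i$-probe of $i$ and set $g_i(n)=-2X/p_i(n)$. Every unselected arm $j$ has $g_j(n)=0$.
4. Set $Z_i(n+1)=\min\{Z_i(n)+g_i(n),\,(n+1)d_i\}$ for all $i\ne a$.

*Phase 3.* Run MiDAS from scratch.

We call a sequence *score-stationary* if $s_t=s$ for all $t$ and $s$ has a unique maximizer. This includes every constant sequence with a unique Borda winner. For such sequences, let
$$H=\sum_{i\ne i^*}\frac{\Delta_i+\rho}{\Delta_i^2},\qquad J=\sum_{i\ne i^*}\frac1{\Delta_i^2}.$$

**Theorem 2.** *Algorithm 2 has both of the following guarantees.*

*(a) On every sequence, $\mathbb E[R_T]\le\frac K{K-1}\big(3B+9\sqrt{KT}+8(K\rho)^{1/3}T^{2/3}\big)$.*

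*(b) On every score-stationary sequence,*
$$\mathbb E[R_T]\le CH\log T+C\Lambda\min\Big\{1,\Big(\frac{J\log T}B\Big)^2\Big\}.$$

Two budgets are of particular interest.

- With $B=\lceil\sqrt{KT}\rceil$, the adversarial regret is $O(\Lambda)$. For fixed scores, the last term in (b) is $O(T^{-1/3}\log^2T)$. The stationary regret is therefore at most $CH\log T+o(1)$.
- With $B=\lceil K^{1/3}T^{2/3}\rceil$ and $T\ge K$, we have $\Lambda\le2B$. Since $H\le2J$ and $\min\{1,z^2\}\le z$, the two bounds become $O(K^{1/3}T^{2/3})$ and $O(J\log T)$, with no remainder. Up to universal constants, this improves both Borda bounds of Akash et al. (2026) at every such horizon.

## 5. Mathematical Analysis

We first state the lemmas, whose proofs are in the Appendix. Lemmas 1–4 give Theorem 1, and Lemma 3 is the central one. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Lemma 1.** *A call to Duel$(x,y)$ in round $t$ returns $w\in[-1,1]$ with mean $P_t(x,y)-\frac12$. The average shifted score of the played multiset has mean $\frac12(s_t(x)+s_t(y))$.*

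**Lemma 2.** *In MiDAS, $\hat\ell_t\ge0$ and*
$$\mathbb E_t[\hat\ell_t(i)]=\frac34-\frac{s_t(i)}2,\qquad\mathbb E_t[\hat\ell_t(i)^2]\le\frac{V(q_t)}{Kq_t(i)}.$$

Both are direct computations. Next, let $D_\Psi(u,q)=\Psi(u)-\Psi(q)-\langle\nabla\Psi(q),u-q\rangle$.

**Lemma 3.** *The function $\Psi$ is strictly convex on $\mathcal Q$ and tends to infinity at its boundary. For all $u,q\in\mathcal Q$, $\beta>0$ and $\ell\in[0,\infty)^K$,*
$$\langle\ell,q-u\rangle-\beta D_\Psi(u,q)\le\frac4{3\beta}\sqrt{\frac K{f(q)V(q)}}\;\sum_iq(i)^{3/2}\ell(i)^2 .$$

Lemma 3 uses the exponents $3/2$ and $1/2$, which make $\Psi$ a perspective function. It needs no upper bound on $\ell$, so MiDAS needs no forced exploration.

**Lemma 4.** *There is $u\in\mathcal Q$, depending only on $\Delta$ and $T$, such that*
$$T\langle u,\Delta\rangle+\sqrt{72TV(u)}\le9\sqrt{KT}+8(K\rho)^{1/3}T^{2/3}.$$

The remaining lemmas concern Algorithm 2.

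**Lemma 5.** *An $i$-probe of $x$ in round $t$ has mean $s_t(x)-\frac12$, second moment at most $2$, and absolute value at most $2/d_i$. Its opponent distribution satisfies $\sum_j\pi(j)d_j\le4(d_i+\rho(d))$.*

On a score-stationary sequence, call a history *accurate* if every batch completed in it satisfies $|\hat s(i)-s(i)+\frac12|\le2^{-k-1}$, where $k$ is the stage of the batch.

**Lemma 6.** *On a score-stationary sequence, the history stays accurate with probability at least $1-2/T$. While it is accurate, the following hold.*

1. *Arm $i^*$ is not deleted, and every deleted arm has $\Delta_i/6\le d_i\le\Delta_i$.*
2. *An arm $i$ takes part in stage $k$ only if $2^{-k}\ge\Delta_i/6$.*
3. *Each $i$-probe in Phase 1 or 2 has conditional expected shifted regret at most $39(d_i+\rho)$.*

Lemma 6 follows from Lemma 5 and Bernstein's inequality.

**Lemma 7.** *On every sequence, $Z_i(n)>0$ throughout Phase 2. If clock value $n$ is played in round $t$, then*
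$$\mathbb E_t[g_i(n)]=s_t(a)-s_t(i),\qquad\mathbb E_t[g_i(n)^2]\le\frac{Z_i(n)^2}n,\qquad|g_i(n)|\le\frac{Z_i(n)}2.$$

Let $\tau\in[B,B+T]$ be the first clock value that is not played, because of either a switch or the horizon. It is a stopping time. Put $Y_i(n)=nd_i/Z_i(n)\ge1$ for $B\le n\le\tau$, and define $p_i(\tau)$ by the formula of the algorithm.

**Lemma 8.** *On a score-stationary sequence, conditionally on any accurate history at the start of Phase 2, every $i\ne i^*$ satisfies*
$$\mathbb E\sum_{n=B}^\tau\frac{Y_i(n)^4}n\le C\log T,\qquad\mathbb E\,\frac{Y_i(\tau)^4}\tau\le\frac CB .$$

Lemma 8 is proved by a drift argument. Using moments in place of confidence intervals avoids a second factor of $\log T$.

### 5.1 Proof of Theorem 1

There are finitely many possible histories, so all expectations below are finite. Let $\Phi_t=\min_{u\in\mathcal Q}\{\langle\hat L_t,u\rangle+\beta_t\Psi(u)\}$, so that $\Phi_0=0$. Since $q_t$ is an interior minimizer, every $u\in\mathcal Q$ satisfies
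$$\begin{aligned}\langle\hat L_{t-1},u\rangle+\beta_t\Psi(u)&=\langle\hat L_{t-1},q_t\rangle+\beta_t\Psi(q_t)+\beta_tD_\Psi(u,q_t)\\&\ge\Phi_{t-1}+(\beta_t-\beta_{t-1})\Psi(q_t)+\beta_tD_\Psi(u,q_t).\end{aligned}$$
Add $\langle\hat\ell_t,u\rangle$, apply Lemma 3, and minimize over $u$. This gives
$$\Phi_t-\Phi_{t-1}\ge\langle\hat\ell_t,q_t\rangle+(\beta_t-\beta_{t-1})\Psi(q_t)-\Xi_t,\tag{4}$$
where
$$\Xi_t=\frac4{3\beta_t}\sqrt{\frac K{f(q_t)V(q_t)}}\sum_iq_t(i)^{3/2}\hat\ell_t(i)^2 .$$
By Lemma 2, $\sum_i\sqrt{q_t(i)}\le\sqrt K$ and $f\ge2$,
$$\mathbb E_t[\Xi_t]\le\frac4{3\beta_t}\sqrt{\frac{V(q_t)}{f(q_t)}}=\frac{4\Psi(q_t)}{3\beta_tf(q_t)^2}\le\frac{\Psi(q_t)}{3\beta_t}.$$
On the other hand,
$$\beta_t-\beta_{t-1}=\frac{2/3}{\beta_t+\beta_{t-1}}\ge\frac1{3\beta_t}.$$
The last two terms of (4) together therefore have nonnegative mean. Summing over $t$ gives, for each fixed $u\in\mathcal Q$,
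$$\mathbb E\sum_t\langle\hat\ell_t,q_t\rangle\le\mathbb E[\Phi_T]\le\mathbb E\langle\hat L_T,u\rangle+\beta_T\Psi(u).$$
By Lemmas 1 and 2, $\mathbb E\sum_t\langle\hat\ell_t,q_t-u\rangle=\frac12\mathbb E[R^s_T(u)]$. Since $f\le3$, we also have $\beta_T\Psi(u)\le\sqrt{18TV(u)}$. This proves (3).

The sequence is fixed in advance, so the mixture in Lemma 4 is deterministic. Inserting it into (2) and (3) proves the second claim. ∎

### 5.2 Proof of Theorem 2

**(a)** Fix $u\in\mathcal Q$ and split $R^s_T(u)$ by phase. Phase 1 contributes at most $B$.

For Phase 2, condition on the history at its start. For every $i\ne a$, Lemma 7 and the update rule give
$$0<Z_i(\tau)\le B+\sum_{n=B}^{\tau-1}g_i(n).$$
By optional stopping, the expected sum of $s_t(i)-s_t(a)$ over Phase 2 is at most $B$. Averaging over $i$, the same bound holds for $\langle u,s_t\rangle-s_t(a)$. The learner's score falls below $s_t(a)$ only in probe rounds, and then by at most $1$. The expected number of probes is $\mathbb E\sum_{n=B}^{\tau-1}p(n)\le B$. Hence Phase 2 contributes at most $2B$.

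Conditionally on its start, Phase 3 faces a fixed sequence of length at most $T$, so (3) applies. Altogether,
$$\mathbb E[R^s_T(u)]\le3B+\sqrt{72TV(u)}.$$
Lemma 4 and (2) finish the proof.

**(b)** Each round has shifted regret in $[0,1]$. By Lemma 6, rounds with an inaccurate history contribute at most $2$ in expectation. This is at most $CH\log T$ because $H\ge1$. It remains to count rounds with an accurate history.

*Phase 1.* By Lemma 6, the probes of an arm $i\ne i^*$ cost at most
$$C\log T\sum_{k:\,2^{-k}\ge\Delta_i/6}4^k(2^{-k}+\rho)\le C\,\frac{\Delta_i+\rho}{\Delta_i^2}\log T,$$
and there are at most $C\Delta_i^{-2}\log T$ of them. Every stage contains a suboptimal arm, so including $i^*$ at most doubles the summed bounds. Thus Phase 1 costs at most $CH\log T$. With an accurate history, it can exhaust its budget only if $B\le CJ\log T$.

*Phase 2.* Condition on an accurate history at its start. Then $a=i^*$, so only probes incur regret. We have $p_i(n)=8Y_i(n)^2/(nd_i^2)$ and $Y_i\ge1$. By Lemma 8, the expected number of $i$-probes is at most $Cd_i^{-2}\log T$. By Lemma 6, the phase costs at most $CH\log T$.

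Next we bound the probability of a switch. Cauchy–Schwarz and $\sum_{i\ne i^*}d_i^{-2}\le36J$ give
$$p(n)^2\le\frac{CJ}{n^2}\sum_{i\ne i^*}\frac{Y_i(n)^4}{d_i^2}.$$
Lemma 8 and $\tau\ge B$ then yield $\mathbb E[p(\tau)^2]\le CJ^2/B^2$ and
$$\mathbb E\Big[\Big(\sum_{n=B}^\tau p(n)\Big)^2\Big]\le\Big(\sum_{n=B}^{B+T}\frac1n\Big)\,\mathbb E\sum_{n=B}^\tau n\,p(n)^2\le CJ^2\log^2T .$$
A switch requires $p(\tau)>1$ or $\sum_{n=B}^\tau p(n)>B$. By Markov's inequality, its probability is at most $C(J\log T/B)^2$.

*Phase 3.* Combining the two ways to enter it, Phase 3 is reached with an accurate history with probability at most $C\min\{1,(J\log T/B)^2\}$. The remaining sequence has the same gaps, so by Theorem 1 the conditional cost is at most $C\Lambda$. Adding the contributions and using $R_T\le2R_T^s$ proves (b). ∎

### 5.3 Varying $m_t$

The multiset size enters the analysis only through Lemma 1, whose conclusion does not involve $m$. If round $t$ prescribes a size $m_t\ge2$, call Duel with that size. Theorems 1 and 2 then hold with the same constants.

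## 6. Lower Bounds

The first part of the next lemma is the reduction of Saha and Gopalan (2018) and Gajane (2024). It lets us assume $m=2$ in this section. Since $R_T=\frac K{K-1}R^s_T$, it suffices to bound the shifted regret from below.

**Lemma 9.** *Every multi-dueling algorithm yields a dueling algorithm with the same expected regret on every sequence. Suppose a dueling algorithm runs for a fixed number of rounds on a constant matrix $P$ or $P'$, where $P'$ has entries in $[1/8,7/8]$. Let $N_{ij}$ count the duels of the unordered pair $\{i,j\}$. Then the two laws of the history satisfy*
$$\mathrm{KL}(\mathbb P_P,\mathbb P_{P'})\le10\sum_{i<j}\mathbb E_P[N_{ij}]\,(P(i,j)-P'(i,j))^2 .$$

Our first lower bound holds even if the learner is told the gaps up to their order.

**Theorem 3.** *Let $K\ge3$ and $0=d_1<d_2\le\dots\le d_K\le1/4$, with $d_2\ge(K\rho(d)/T)^{1/3}$. For every algorithm, there is a sequence whose gap vector is a permutation of $d$ and on which*
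$$\mathbb E[R_T]\ge\frac{(K\rho)^{1/3}T^{2/3}}{180}\ge\frac\Lambda{540}.$$

Some condition on small gaps is necessary, since uniform play has shifted regret at most $Td_K$.

*Proof.* Write $\rho=\rho(d)$, $\varepsilon_0=(K\rho/T)^{1/3}$ and $\varepsilon=\varepsilon_0/20$. From $\rho\ge d_2/4\ge\varepsilon_0/4$ we get $\varepsilon_0^2\ge K/(4T)$. Hence $\Lambda\le3\varepsilon_0T$, which is the second inequality. Also $T\ge4K$, so $T_1=\lfloor T/2\rfloor\ge T/3$.

*The first $T_1$ rounds.* For $e\in[0,1/2]^K$, let $P[e](i,j)=\frac12+e_j-e_i$. This is a preference matrix with $s(i)-s(j)=e_j-e_i$.

Let $G=\{1,\dots,\lceil K/2\rceil\}$, $U=[K]\setminus G$ and $\mu=\frac1K\sum_{j\in U}\sqrt{d_j}$. The set $U$ indexes the largest entries of $d$, and $|U|\ge K/3$. Therefore
$$\mu\ge\tfrac13\max\{\sqrt\rho,\sqrt{d_2}\}.$$
Let $\delta^0$ equal $0$ on $G$ and $d$ on $U$, and let $P^0=P[\delta^0]$. Its entries lie in $[1/4,3/4]$. For $k\in G$, obtain $P^k$ from $P^0$ by raising entry $(k,j)$ and lowering entry $(j,k)$ by
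$$\varepsilon_j=\varepsilon\sqrt{d_j}/\mu\le1/8\qquad(j\in U).$$
This raises the score of $k$ by $\varepsilon$ and lowers the score of each $j\in U$ by $\varepsilon_j/K\le\varepsilon$. The gap vector $\delta^k$ of $P^k$ thus equals $0$ at $k$, equals $\varepsilon$ on $G\setminus\{k\}$, and lies in $[d_j+\varepsilon,d_j+2\varepsilon]$ at $j\in U$.

*The remaining rounds.* Let $d^0=d$. For $k\in G$, let $d^k$ be $d$ with coordinates $1$ and $k$ exchanged. For each $k\in G\cup\{0\}$ we have $0\le\delta^k\le2d^k$ coordinatewise. Hence
$$e^k=\frac{Td^k-T_1\delta^k}{T-T_1}\quad\text{satisfies}\quad0\le e^k\le2d^k\le\tfrac12.$$
Sequence $k$ uses $P^k$ for $T_1$ rounds and $P[e^k]$ afterwards. Its gap vector is exactly $d^k$. Its winner has the highest score in every round, so it suffices to bound the regret of the first $T_1$ rounds.

*Information bound.* Let $r$ be the expected shifted regret of those rounds under $P^0$. If $r\ge\varepsilon T$, sequence $0$ proves the theorem. Otherwise, a duel between $k\in G$ and $j\in U$ costs $d_j/2$ under $P^0$, so Lemma 9 gives
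$$\sum_{k\in G}\mathrm{KL}(\mathbb P_{P^0},\mathbb P_{P^k})\le\frac{20\varepsilon^2r}{\mu^2}\le\frac{180\,\varepsilon^3T}\rho=0.0225K .$$
The average divergence over $G$ is at most $0.045$.

Let $\phi_k$ be the fraction of the first $2T_1$ slots filled by arm $k$. Pinsker's and Jensen's inequalities give
$$\frac1{|G|}\sum_{k\in G}\mathbb E_{P^k}[\phi_k]\le\frac1{|G|}+\sqrt{\frac{0.045}2}\le0.65 .$$
Under $P^k$, every arm other than $k$ has gap at least $\varepsilon$. Some sequence therefore has expected shifted regret at least $0.35\,\varepsilon T_1\ge\varepsilon_0T/180$. ∎

Call an algorithm, which may depend on $T$, *consistent* if $\mathbb E[R_T]=o(T^\alpha)$ for every $\alpha>0$ and every constant matrix with a unique Borda winner.

**Theorem 4.** *Let $P$ have entries in $[1/4,3/4]$ and a unique Borda winner. On the constant sequence $P$, every consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\ge cH .$$

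*Proof.* All gaps are at most $1/2$. Fix $i\ne i^*$. We construct $P'$ by raising $P(i,j)$ and lowering $P(j,i)$ by some $\varepsilon_j>0$ for every $j\ne i$. We require that $P'$ has entries in $[1/8,7/8]$, that $i$ is its unique Borda winner, and that
$$\varepsilon_j^2\le C\,\frac{\Delta_i^2}{\Delta_i+\rho}\,(\Delta_i+\Delta_j).\tag{5}$$

If $\Delta_i>2^{-8}$, take $\varepsilon_j=7/8-P(i,j)$. All entries outside row $i$ remain at most $3/4$, so $i$ is the unique winner. Inequality (5) holds with $C=2^{24}$.

If $\Delta_i\le2^{-8}$, take
$$\mu=\frac1K\sum_{j\ne i}\sqrt{\Delta_i+\Delta_j},\qquad\varepsilon_j=\frac{\Delta_i\sqrt{\Delta_i+\Delta_j}}\mu .$$
We have $\mu\ge\sqrt{\Delta_i}/2$. We also have $\mu\ge\sqrt\rho$, because the term $j=i^*$ supplies $\sqrt{\Delta_i}$ and each other term is at least $\sqrt{\Delta_j}$. Hence $\varepsilon_j\le2\sqrt{\Delta_i}\le1/8$, and (5) holds with $C=5$. The score of $i$ rises by exactly $\Delta_i$ and all other scores fall, so $i$ is the unique winner.

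Let $E$ be the event that $(i^*,i^*)$ is played in at least $T/2$ rounds. The regret is linear in $T$ on $E^c$ under $P$, and on $E$ under $P'$. By consistency, $\mathbb P_P(E^c)+\mathbb P_{P'}(E)=o(T^{\alpha-1})$ for every $\alpha>0$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that this sum is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_P,\mathbb P_{P'}))$. The divergence is therefore at least $(1-o(1))\log T$. By Lemma 9 and (5),
$$\sum_{j\ne i}\mathbb E_P[N_{ij}](\Delta_i+\Delta_j)\ge(c-o(1))\,\frac{\Delta_i+\rho}{\Delta_i^2}\log T .$$
Now sum over $i\ne i^*$. Each pair is counted at most twice and costs $(\Delta_i+\Delta_j)/2$ per duel. The left sides thus sum to at most $4\,\mathbb E[R^s_T]$. ∎

## 7. Concluding Remarks

The quantity $\rho$ measures the cost of estimating a Borda score. It determines the adversarial regret attainable for a given vector of final gaps, and it enters the optimal logarithmic coefficient for stationary preferences. One algorithm attains both rates without knowing the gaps.

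Our guarantees concern expected regret against oblivious sequences, and our improvements concern orders of growth. We have not optimized the numerical constants, and those in Theorems 2(b) and 4 are far apart. It remains open whether Theorem 1 has a high-probability version. It is also open whether the remainder in Theorem 2(b) can be removed while keeping adversarial regret $O(\Lambda)$.

## Appendix

### A. Proof of Lemma 1

The case $x=y$ is immediate. Otherwise, by (1), given $k$ the arm $x$ wins with probability
$$\frac{k(k-1)+2k(m-k)P_t(x,y)}{m(m-1)}=\frac km+\theta\Big(P_t(x,y)-\frac12\Big).$$
Both statements about means follow from $\mathbb E[k]=m/2$. The range of $w$ follows from $\theta\ge1/2$. ∎

### B. Proof of Lemma 2

The pair $(i,j)$ is drawn with probability $q_t(i)q_t(j)$. Given this pair, $(1-w_t)/2$ lies in $[0,1]$ and has mean $\frac34-\frac12P_t(i,j)$. Therefore
$$\mathbb E_t[\hat\ell_t(i)]=\frac1K\sum_j\Big(\frac34-\frac{P_t(i,j)}2\Big),\qquad\mathbb E_t[\hat\ell_t(i)^2]\le\sum_j\frac1{K^2q_t(i)q_t(j)}.$$
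These are the stated expressions. ∎

### C. Proof of Lemma 3

The function $h=1/V$ is the harmonic mean of the coordinates, so it is concave. The function $\varphi(x,y)=y(x/y)^{3/2}$ is the perspective of a convex function, so it is jointly convex on $(0,\infty)^2$. We have $\Psi=\varphi(f,h)$.

At $(f(q),h(q))$, the partial derivatives satisfy $\varphi_x=\frac32\sqrt{f(q)V(q)}$ and $\varphi_y<0$. Hence
$$\begin{aligned}\Psi(u)-\Psi(q)&\ge\varphi_x\,(f(u)-f(q))+\varphi_y\,(h(u)-h(q))\\&\ge\varphi_x\,(f(u)-f(q))+\varphi_y\,\langle\nabla h(q),u-q\rangle .\end{aligned}$$
Subtracting $\langle\nabla\Psi(q),u-q\rangle$ gives
$$D_\Psi(u,q)\ge\varphi_xD_f(u,q)=\frac32\sqrt{\frac{f(q)V(q)}K}\sum_i\frac{\big(\sqrt{u(i)}-\sqrt{q(i)}\big)^2}{2\sqrt{q(i)}} .$$
This proves strict convexity. At the boundary, $V\to\infty$ while $f\ge2$, so $\Psi\to\infty$.

Let $z_i=\max\{q(i)-u(i),0\}$. Then $(\sqrt{u(i)}-\sqrt{q(i)})^2\ge z_i^2/(4q(i))$. With $\kappa=\frac3{16}\sqrt{f(q)V(q)/K}$ and $\ell\ge0$, we obtain
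$$\langle\ell,q-u\rangle-\beta D_\Psi(u,q)\le\sum_i\Big(\ell(i)z_i-\frac{\beta\kappa z_i^2}{q(i)^{3/2}}\Big)\le\sum_i\frac{q(i)^{3/2}\ell(i)^2}{4\beta\kappa}.$$
This is the claimed bound. ∎

### D. Proof of Lemma 4

If $\rho=0$, take $u$ uniform. Otherwise, for $\gamma>0$, set
$$u(j)=\frac1K\Big(1+\frac1\gamma\sqrt{\frac{\Delta_j}\rho}\Big)^{-1}\qquad(j\ne i^*).$$
Give $i^*$ the remaining mass, which is at least $1/K$. Then
$$V(u)\le K\Big(1+\frac1\gamma\Big),\qquad\langle u,\Delta\rangle\le\frac\gamma K\sum_j\sqrt{\rho\Delta_j}=\gamma\rho.$$
The quantity to be bounded is thus at most $\sqrt{72KT}+\gamma\rho T+\sqrt{72KT/\gamma}$. For $\gamma=(18K/(\rho^2T))^{1/3}$, the last two terms sum to $3(18K\rho T^2)^{1/3}$. Finally, $\sqrt{72}<9$ and $3\cdot18^{1/3}<8$. ∎

### E. Proof of Lemma 5

The mean follows from Lemma 1. Let $\sigma=\sqrt{d_i}+\sqrt{\rho(d)}$ and $v_j=\sigma/(\sigma+\sqrt{d_j})\le1$. The average of the $1/v_j$ is $1+\sqrt{\rho(d)}/\sigma\le2$. By Jensen's inequality, the average of the $v_j$ lies in $[1/2,1]$. Hence $v_j\le K\pi(j)\le2v_j$. It follows that
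$$\mathbb E[X^2]\le\frac1K\sum_j\frac1{v_j}\le2,\qquad|X|\le\max_j\frac1{v_j}\le1+d_i^{-1/2}\le\frac2{d_i},$$
and
$$\sum_j\pi(j)d_j\le\frac2K\sum_j\sigma\sqrt{d_j}\le2\sigma^2\le4(d_i+\rho(d)).$$
∎

### F. Proof of Lemma 6

Write $\varepsilon=2^{-k}$. Given the history at the start of a stage-$k$ batch, its $N\ge40\varepsilon^{-2}\log T$ probes are independent. By Lemma 5, each has mean $s(i)-\frac12$, has variance at most $2$, and is within $3/\varepsilon$ of its mean. Bernstein's inequality bounds the probability of an error above $\varepsilon/2$ by
$$2\exp\Big(-\frac{N\varepsilon^2/4}{2(2+1/2)}\Big)\le\frac2{T^2}.$$
There are at most $T$ batches, which gives the probability claim.

Assume the history is accurate. An arm deleted in stage $k$ has $\Delta_i>\varepsilon=d_i$, so it is not $i^*$. Comparison with $i^*$ shows that an arm surviving stage $k$ has $\Delta_i\le3\varepsilon=6\cdot2^{-(k+1)}$. Together with $\Delta_i\le1$ at stage $0$, this proves claims 1 and 2.

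At every $i$-probe we now have
$$\Delta_j/6\le d_j\le\max\{\Delta_j,d_i\}\qquad\text{for all }j.$$
Indeed, deleted arms are covered by claim 1, while arms in $S$ satisfy claim 2 and carry the smallest coordinate of $d$. Thus $\rho(d)\le(\sqrt\rho+\sqrt{d_i})^2\le2\rho+2d_i$.

The probed arm is $i$ or $i^*$. By Lemmas 1 and 5, the expected shifted regret of the probe is at most
$$\frac12\Big(6d_i+6\sum_j\pi(j)d_j\Big)\le15d_i+12\rho(d)\le39(d_i+\rho).$$
∎

### G. Proof of Lemma 7

Suppose inductively that $0<Z_i(n)\le nd_i$, which holds at $n=B$. Lemma 5 gives the stated mean, and also
$$\mathbb E_t[g_i(n)^2]\le\frac8{p_i(n)}=\frac{Z_i(n)^2}n,\qquad|g_i(n)|\le\frac4{d_i\,p_i(n)}=\frac{Z_i(n)^2}{2nd_i}\le\frac{Z_i(n)}2 .$$
The update rule then gives $0<Z_i(n+1)\le(n+1)d_i$. ∎

### H. Proof of Lemma 8

Fix $i$ and a clock value $n<\tau$, played in round $t$. Write $Y=Y_i(n)$ and $\zeta=g_i(n)/Z_i(n)$. By Lemma 6, $a=i^*$ and $\Delta_i\ge d_i$. Lemma 7 therefore gives
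$$|\zeta|\le\tfrac12,\qquad\mathbb E_t[\zeta]\ge Y/n,\qquad\mathbb E_t[\zeta^2]\le1/n.$$
We have $Y_i(n+1)=\max\{1,\tilde Y\}$, where $\tilde Y=Y\frac{1+1/n}{1+\zeta}\le4Y$. Moreover,
$$\frac{\tilde Y-Y}Y=\frac{1/n-\zeta}{1+\zeta}\le\frac2n-\zeta+2\zeta^2 .$$
It follows that
$$\mathbb E_t[\tilde Y-Y]\le\frac{Y(4-Y)}n,\qquad\mathbb E_t[(\tilde Y-Y)^2]\le4Y^2\,\mathbb E_t\Big[\Big(\frac1n-\zeta\Big)^2\Big]\le\frac{8Y^2}n .$$

Let $F(y)=\max\{y-1,0\}^4$, so that $F(Y_i(n+1))=F(\tilde Y)$. The function $F$ is twice continuously differentiable, with $F'\ge0$ and $F''\le192Y^2$ on $(0,4Y]$. Taylor's theorem gives
$$\mathbb E_t[F(Y_i(n+1))]-F(Y)\le\frac{4Y(Y-1)^3(4-Y)+768Y^4}n\le\frac{C-Y^4}n.\tag{6}$$
The last step holds for all $Y\ge1$ because the polynomial in the middle has leading term $-4Y^5$.

Sum (6) up to $\tau$, using $F(Y_i(B))=0$ and $F\ge0$. This yields
$$\mathbb E\sum_{n=B}^{\tau-1}\frac{Y_i(n)^4}n\le C\sum_{n=B}^{B+T}\frac1n\le C\log T.\tag{7}$$
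Inequality (6) also implies
$$\mathbb E_t\Big[\frac{F(Y_i(n+1))}{n+1}\Big]\le\frac{F(Y)}n+\frac C{n(n+1)} .$$
Summing up to $\tau$ gives $\mathbb E[F(Y_i(\tau))/\tau]\le C/B$. Since $y^4\le8+8F(y)$ for $y\ge1$, and $\tau\ge B$, the second claim follows. Adding it to (7) proves the first. ∎

### I. Proof of Lemma 9

Given a multiset, draw two distinct slots uniformly, duel their arms, and report the winning slot. The reported slot has distribution (1). Each drawn slot is marginally uniform, so the expected regret is preserved in every round.

For the second part, the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$\mathrm{KL}(\mathbb P_P,\mathbb P_{P'})=\sum_{i<j}\mathbb E_P[N_{ij}]\;\mathrm{kl}\big(P(i,j),P'(i,j)\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. For $p'\in[1/8,7/8]$,
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le10(p-p')^2 .$$
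∎
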